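\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BF}[1]{{\bf\boldmath{#1}\unboldmath}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sS}{\mathsf{S}}

\title{The entropy of digraphs takes infinitely many values\\ in a bounded interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a digraph, or asymptotic guessing number, measures how many fixed points a finite dynamical system on that digraph can have. Gadouleau proved that the entropy of undirected graphs takes finitely many values below any integer, and asked whether the same holds for digraphs. We show that it does not. There are an integer $k$ and loopless digraphs $D_n$, each with a feedback vertex set of size $k$, whose entropies satisfy $k-2^{1-n}\le H(D_n)<k$. The constant $k$ is large, and our codes are nonlinear. The main tool is a finite list of entropy constraints whose asymptotic solutions all carry a Boolean ring of random variables.
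\end{abstract}

\section{Introduction}

\subsection{Fixed points and the entropy of digraphs}

In a \BF{finite dynamical system} on a digraph $D$, each vertex holds one of $q$ symbols and updates it as a function of the symbols held by its in-neighbours. The \BF{entropy} $H(D)$ is the best exponent $e$ for which such systems can have $q^e$ fixed points. Riis \cite{Rii07,Rii07a} introduced this quantity in order to study network coding. Cutting $D$ along a feedback vertex set of size $k$ gives an acyclic network with $k$ source-sink pairs and unit capacities. The equality $H(D)=k$ then says that this network is asymptotically solvable.

\subsection{The set of possible values}

Let $\cH$ and $\cH'$ be the sets of entropies of undirected graphs and of digraphs, respectively. Gadouleau \cite{Gad18} proved that $\cH\cap[0,k]$ is finite for every $k$ and listed its elements for $k=4$. His proof shows that every fractional part which occurs below $k$ already occurs for a graph with $O(k)$ vertices. He asked whether $\cH'\cap[0,k]$ is always finite as well. A positive answer would mean that networks with a given number of unit-rate pairs, however large, have only finitely many entropies.

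The closest earlier result concerns closure operators, which generalise digraphs. Their entropies include all rationals greater than one \cite{Gad14}, but that result does not supply digraphs with these entropies. Several exact problems about entropy functions are now known to be undecidable \cite{KY22,Yas25,Che26}. In those constructions the number of variables or the size of the coefficients grows with the instance. Here the total entropy must stay bounded while every vertex keeps unit capacity.

We answer the question in the negative. Our digraphs consist of a fixed gadget and a long acyclic strip of bounded width. The gadget plants a random mask on a message, and the strip has to remove it. Removing the first layer of the mask requires a helper message that fills one lane of the strip completely. To send it, that lane must forget a second layer, half as large. The second layer must then be removed at once, which requires another full helper message, and so on. After $n$ steps the remainder has size $O(2^{-n})$, but it never vanishes.

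The difficulty is to prove that no code over any alphabet can escape this process. For that purpose we force a group structure on all asymptotic solutions, following Yashfe \cite{Yas25}, and then extract from the group a Boolean ring with a shift.

\subsection{Outline}

Section \ref{sec:background} recalls the facts about entropy that we need. Section \ref{sec:results} states the main theorem and proves it in three stages: we turn entropy constraints into digraphs, build the gadget, and analyse the strip.

\section{Background}\label{sec:background}

For a digraph $D=(V,E)$ and $q\ge2$, the \BF{guessing number} $g(D,q)$ is the maximum of $\log_q|\mathrm{Fix}(f)|$ over all $f:[q]^V\to[q]^V$ such that each $f_v$ depends only on the in-neighbours of $v$. The entropy is $H(D)=\sup_q g(D,q)$. It is additive over disjoint unions, and it is at most the minimum size $\tau(D)$ of a feedback vertex set (see \cite{Gad18}).

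A set function on a finite set is \BF{almost entropic} if it is a limit of positive multiples of entropy functions of finite random variables. A \BF{space} is a countable set of \BF{variables}, with a function $h$ on its finite subsets whose restriction to every finite set is almost entropic. We use the usual notation $h(X\mid Y)$ and $I(X;Y\mid Z)$, taking an infimum over finite subsets when we condition on an infinite set. Shannon's inequalities hold in a space, and conditioning a space on a finite set gives a space.

We write $X\preceq Y$, and say that $X$ is a \BF{function} of $Y$, if $h(X\mid Y)=0$. We write $X\sim Y$ if $X\preceq Y\preceq X$. A variable of entropy zero is a \BF{constant}. Two consequences of Shannon's inequalities will be used throughout.
\begin{itemize}
\item[(I1)] If $W\preceq(X,Z)$, $W\preceq(Y,Z)$ and $I(X;Y\mid Z)=0$, then $W\preceq Z$.
\item[(I2)] Let $S_1,\dots,S_r$ be independent given $(X,Y)$, and let each of them be independent of $Y$ given $X$. Then $S_1,\dots,S_r,Y$ are independent given $X$.
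\end{itemize}
We also need two ways of enlarging a space.

\begin{lemma}\label{lem:extension}
\begin{enumerate}
\item[(a)] For every finite subset $X$ of a space and every $r$, there is a space consisting of $r$ copies of it which share $X$ and are independent given $X$. We call it an \BF{amalgam over $X$}.
\item[(b)] If $I(X_1;X_3\mid X_2)=I(X_2;X_3\mid X_1)=0$, then one can adjoin a variable $W$ with $W\preceq X_1$, $W\preceq X_2$ and $h(X_1\mid W)=h(X_1\mid X_3)$.
\end{enumerate}
\end{lemma}

Part (a) is the copy lemma of Zhang and Yeung \cite{ZY98}. Part (b) follows from the Ahlswede--K\"orner lemma \cite[Lemma 5]{MMRV02}, \cite[Lemma 2]{Kac13}. That lemma provides $W\preceq(X_1,X_2)$ such that $h(X_J\mid W)=h(X_J\mid X_3)$ for all nonempty $J\subseteq\{1,2\}$. Hence $h(W)=I(X_1,X_2;X_3)=I(X_i;X_3)=I(X_i;W)$ for $i=1,2$. Both parts pass to limits and to countable spaces by compactness.

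\section{Main results}\label{sec:results}

\begin{theorem}\label{th:main}
There are an integer $k$ and loopless digraphs $D_n$ $(n\ge2)$, with $20n+O(1)$ vertices, such that $\tau(D_n)=k$ and
$$
k-2^{1-n}\le H(D_n)<k.
$$
In particular, $\cH'\cap[0,k]$ is infinite.
\end{theorem}

\begin{corollary}
For this $k$, no bound on the number of vertices suffices to realise all entropies of digraphs with $\tau\le k$. Moreover, for every $r\ge1$, the integer $rk$ lies in the $r$-th derived set of $\cH'$.
\end{corollary}

\begin{proof}
There are finitely many digraphs of each order, which gives the first statement. For the second, $\cH'$ is closed under addition. So if $x$ lies in the $r$-th derived set, then so do the numbers $x+H(D_n)$, and these tend to $x+k$ from below.
\end{proof}

\subsection{From constraints to digraphs}

A \BF{system} is a finite set of variables $v$, each with a positive integer \BF{size} $|v|$. They are divided into \BF{sources}, \BF{free variables} and \BF{relays}. Each relay has a set of \BF{parents}, the other variables have none, and the parent relation is acyclic. The system also has finitely many \BF{demands} $v\preceq R$. In a demand, $v$ is not a relay, and $v$ is neither a member of $R$ nor an ancestor of a member of $R$.

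A \BF{solution} is a space on these variables in which
\begin{itemize}
\item $h(v)\le|v|$ for all $v$, and the sources $s$ are independent with $h(s)=|s|$;
\item every variable is a function of the sources, every relay is a function of its parents, and every demand holds.
\end{itemize}

A \BF{model with loss $\epsilon$} realises the variables, for infinitely many $N$, as random variables $v\in\{0,1\}^{|v|N}$, in the following way. The sources are independent, each is uniform on at least half of its alphabet, and they determine all the variables. There is also a function of the sources, with at most $2^{\epsilon N+o(N)}$ values, given which the relays are determined by their parents and the demands hold.

The next reduction is in the spirit of those in \cite{DZ06,CG08}.

\begin{lemma}\label{lem:digraph}
Given a system, let $k$ be the total size of its sources plus the sum of $|v|$ over its demands $v\preceq R$. There is a loopless digraph $D$ with $\tau(D)\le k$ such that:
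\begin{enumerate}
\item[(a)] if $H(D)=k$, then the system has a solution;
\item[(b)] if the system has a model with loss $\epsilon$, then $H(D)\ge k-\epsilon$.
\end{enumerate}
Each relay $v$ contributes $|v|$ vertices to $D$, and the number of other vertices does not depend on the relays.
\end{lemma}

\begin{proof}
Split every variable into variables of size one. Each relay is a vertex whose in-neighbours are its parents. Each source $s$ gets an extra vertex $\bar s$, whose only in-neighbour is $s$. For a non-relay $v$ with demands $v\preceq R_1,\dots,v\preceq R_r$, create vertices $v_0,\dots,v_r$, $m_1,\dots,m_r$ and $\kappa_1,\dots,\kappa_r$, and identify $v$ with $v_r$. The in-neighbours of $v_0$ are all the vertices $\bar s$. For $i\ge1$, the in-neighbourhoods are
$$
N^-(m_i)=\{v_{i-1},\kappa_i\},\qquad N^-(v_i)=\{m_i,\kappa_i\},\qquad N^-(\kappa_i)=\{m_i\}\cup R_i.
$$
Call the vertices $\kappa_i$ \emph{pads}. The pads and the vertices $\bar s$ form a feedback vertex set of size $k$.

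(a) Take the uniform distribution on the fixed points of nearly optimal dynamical systems, divide all entropies by $\log q$, and pass to a limit. We obtain a space of total entropy $k$ in which each vertex has entropy at most $1$ and is a function of its in-neighbours. Hence the pads and the $\bar s$ are independent and have entropy $1$.

The set $R_i$ is a function of the $\bar s$ and of the set $K$ of all pads other than $\kappa_i$. So $h(\kappa_i\mid R_i,K)=1$. Since $\kappa_i\preceq(m_i,R_i)$ and $h(m_i)\le1$, it follows that $m_i\preceq(R_i,K,\kappa_i)$. Now condition on all the pads. Then $v\preceq v_i\preceq m_i\preceq R_i$. Also $\bar s\preceq s$, and hence $s\sim\bar s$. This is a solution.

(b) Let $q=2^N$, and restrict the model to the most likely value of the extra function. Let $v_0$ compute $v$ from the sources, let $\bar s$ copy $s$, and let the relays compute their values. Use the rules $m_i=v_{i-1}+\kappa_i$, $v_i=m_i-\kappa_i$ and $\kappa_i=m_i-v(R_i)$, where $v(R_i)$ is the value of $v$ determined by $R_i$. Every remaining value of the sources, together with any value of the pads, gives a fixed point. There are at least $q^{k-\epsilon-o(1)}$ of them.
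\end{proof}

\subsection{Forcing a Boolean ring}

Let $N$ be odd. For vectors indexed by $\mathbb Z_N$, put $(\sigma u)(i)=u(i-1)$ and $(\delta u)(i)=u(i/2)$, so that $\delta\sigma=\sigma^2\delta$. Products of vectors are taken coordinatewise, and $\bar u=1+u$.

A \BF{presentation} consists of finitely many \BF{generators}, finitely many \BF{identities} between terms built from them using the ring operations and $\sigma^{\pm1},\delta^{\pm1}$, and a realisation of the generators as random vectors in $\F_2^N$ for all large odd $N$. Some of the generators (at least one), called \BF{seeds}, are independent and uniform. The others are functions of the seeds. The identities must hold at all coordinates except possibly $0$.

\begin{theorem}\label{th:boolean}
For every presentation there are a system $\sS$ without relays and a class of spaces, called \BF{Boolean}, with the following properties.
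\begin{itemize}
\item[(B0)] The generators are variables of size $1$ of $\sS$, and the seeds are among its sources. The realisation extends to a model of $\sS$ with loss $0$.
\item[(B1)] A Boolean space contains a Boolean ring $\cB$, with automorphisms $\sigma,\delta$ satisfying $\delta\sigma=\sigma^2\delta$. The elements $0,1$ are constants. For $u,v\in\cB$ we have $h(u)\le1$, $\sigma u\sim u\sim\delta u$, and $u+v,\,uv\preceq(u,v)$.
\item[(B2)] For every finite subset $X$ of a Boolean space and every $r$, there are $r$ maps from this space into one Boolean space which preserve $h$, the ring operations, $\sigma$ and $\delta$. They agree on $X$, and their images are independent given $X$.
\item[(B3)] Take any solution of $\sS$, together with finitely many further variables that are functions of the seeds. The generators and these further variables lie, with the same joint entropies, in a Boolean space. There the generators are equivalent to elements of $\cB$ which satisfy the identities, and deterministic generators are constants.
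\end{itemize}
\end{theorem}

We first obtain a group. The following lemma is a variant of Yashfe's theorem on almost entropic Dowling geometries \cite{Yas25}, which builds on \cite{KY22}, and the method of proof is his. We need a version in which the group elements carry entropy of their own.

Three variables form a \BF{triangle} if each is a function of the other two. A \BF{framed space} has a \BF{frame} $e_1,\dots,e_5$, a set $O$ of \BF{ordinary} variables, and a set of \BF{families} $g=(g_{ij})_{i\ne j}$, one of which is called $1$. One should think of $g_{ij}$ as $e_ige_j^{-1}$. Let $V_j$ consist of $O$ and of all the $e_i$ and $g_{il}$ with $i,l\neq j$. For distinct $i,j,l$ we require:
\begin{itemize}
\item[(F1)] $h(g_{ij})\le10$ and $h(e_j)=h(e_j\mid V_j)=10$;
\item[(F2)] $1_{ij}\sim1_{ji}$, and $(e_i,e_j,1_{ij})$, $(g_{ij},1_{jl},g_{il})$ and $(1_{ij},g_{jl},g_{il})$ are triangles.
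\end{itemize}
We identify two families if their corresponding members are equivalent.

\begin{lemma}\label{lem:group}
A framed space can be enlarged so that its families form a group, in which $fg=p$ if and only if all the triples $(f_{ij},g_{jl},p_{il})$ are triangles. An amalgam of a framed space over the frame, finitely many families (including $1$) and finitely many ordinary variables is framed.
\end{lemma}

\begin{proof}
By (F2), $e_j$ is a function of $V_j$ and either of $g_{ij}$, $g_{ji}$. Hence each of these two variables has entropy $10$ and is independent of $V_j$. By (I1) it can therefore be eliminated: if $W,U\preceq V_j$ and $W\preceq(U,g_{ij})$, then $W\preceq U$.

Fix families $f,g$ and indices $i\ne l$. For each of the three other indices $j$, put $X_j=(f_{ij},g_{jl})$. We have $X_j\preceq(X_{j'},1_{jj'})$ and $h(X_j\mid V_j)\ge10$. So $h(X_j\mid X_{j'})=10$ for $j\neq j'$. Consequently the three $X_j$ have the same entropy, and any two of them are independent given the third.

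Lemma \ref{lem:extension}(b) and (I1) now provide a variable $p_{il}$ which is a function of each $X_j$, with $h(X_j\mid p_{il})=10$. Thus $h(p_{il})\le10$. Also $p_{il}\preceq V_j$ for all $j\ne i,l$, so (F1) is preserved. Since $f_{ij}$ and $g_{jl}$ each have entropy $10$ given $p_{il}$, the triple $(f_{ij},g_{jl},p_{il})$ is a triangle. Any other solution $p'_{il}$ is a function of $(p_{il},f_{ij})$, and eliminating $f_{ij}$ shows that the product is unique.

Next, label the edges of a tetrahedron by variables, using members of families at the vertex $j$ and functions of $V_j$ on the opposite face. If the three faces at $j$ are triangles, then so is the opposite face. Indeed, each edge of that face is a function of its other two edges and one edge at $j$, and the latter can be eliminated. Taking $f_{ij},g_{jl},g_{jm}$, and then $f_{mj},f_{ij},g_{jl}$, as the edges at $j$ gives (F2) for $p$. Taking $f_{ij},g_{jl},(gg')_{jm}$ gives $(fg)g'=f(gg')$. The inverse of $g$ is the family $(g_{ji})$. Adjoining products and inverses repeatedly yields the group.

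Finally, the base $B$ of an amalgam as in the statement satisfies $B\sim(B\cap V_j,e_j)$. So (F1) holds in the amalgam by (I2).
\end{proof}

Given the frame, all the members of a family $g$ are equivalent. We write $g$ for this common variable, so that $fg\preceq(f,g)$ and $g^{-1}\sim g$. \emph{For the rest of this subsection, entropies are conditional on the frame.} This changes nothing on $O$.

\paragraph{The system $\sS$.}
Let $\omega$ generate $\F_4^*$ and let $\mathcal R=\F_4^N$. We work with affine maps of $\mathcal R^2$. For $f\in\mathcal R$, let $z(f)$ and $x(f)$ be the translations by $(f,0)$ and $(0,f)$, and let $y(f)$ be the map $(p,p')\mapsto(p+fp',p')$. These form groups $Z$, $X$ and $Y$. Put $M=XZ$. Let $\Delta$ be the direct product of the group of invertible diagonal maps with a cyclic group of order $\lfloor(16/9)^N\rfloor$. The cyclic factor acts trivially and only adjusts the order. Put $\Gamma=M\rtimes(Y\rtimes\Delta)$.

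Each of the six groups $A\in\{X,Y,Z,M,\Delta,\Gamma\}$ has order between $2^{c_AN-1}$ and $2^{c_AN}$, where $c_A=2,2,2,4,4,10$ respectively. Permuting coordinates makes $\sigma$ and $\delta$ act on all of them, and we compute in $\Gamma\rtimes\langle\sigma,\delta\rangle$.

The sources of $\sS$ are the seeds and the following independent uniform variables, of the evident sizes:
\begin{itemize}
\item a frame $e_1,\dots,e_5\in\Gamma$;
\item three \BF{references} $\alpha_0,\alpha_1,\alpha_2\in A$ for each of the six groups $A$, those of $\Gamma$ being also denoted $\gamma_i$;
\item $\lambda_M\in M$, $\lambda_\Delta\in\Delta$ and $f_1,f_2,f_3\in\mathcal R$.
\end{itemize}
Let $\cU$ be the set of the seven nonzero $\F_2$-combinations of $f_1,f_2,f_3$. These are variables of size $2$. If $u$ is a generator or $u=1$, put $\epsilon_u=1+\omega^2u$, $s_u=\mathrm{diag}(\epsilon_u,\epsilon_u)$ and $d_u=\mathrm{diag}(\epsilon_u,1)$. The \BF{basic elements} are
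$$
\sigma,\quad\delta,\quad z(1),\quad s_u,\quad d_u,\quad\lambda_M,\quad\lambda_\Delta,\quad x(f),\quad y(f),\quad z(fg)\qquad(f,g\in\cU).
$$
The operator $s_1(s_u+1)$ acts on $Z$ as multiplication by $u$. In a term $t$, replace each generator $u$ by this operator, replace $\sigma$ and $\delta$ by conjugations, and apply the result to $z(1)$. This gives a word $\hat t$ in the basic elements whose value is $z(t)$. We add $u^2=u$ to the identities for every generator $u$, and impose the following requirements.
\begin{itemize}
\item[(R1)] Generators are functions of the seeds, deterministic generators are constants, and $\hat u\sim u$. Basic elements are functions of the sources used to define them, so that $\sigma,\delta,z(1),s_1$ are constants. The references, $\lambda_M$ and $\lambda_\Delta$, viewed as group elements, are equivalent to the corresponding sources. Also $f+g\preceq(f,g)$ and $x(f),y(f)\preceq f$ for distinct $f,g\in\cU$, and $z(f_1^2)\sim f_1$.
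\item[(R2)] We have $\hat t=\hat t'$ for each identity $t=t'$. We have $\delta\sigma=\sigma^2\delta$ and $\lambda_M^2=1$, and $\sigma,\delta$ commute with $z(1)$ and $s_1$. The operator $s_1^2+s_1+1$ annihilates $z(1)$. On $\cU$, the element $x(f)$ is additive in $f$, and $z(fg)=[y(f),x(g)]$ is symmetric and biadditive.
\item[(R3)] Let $A$ be one of the six groups, with references $\alpha_i$. Let $g$ be $1$, a basic element or some $s_ud_u^{-1}$. For $A\in\{M,Z\}$, allow also $g=\gamma_l$ and $g=\gamma_lp\gamma_l^{-1}$ with $p$ basic. For $i\ne j$:
\begin{itemize}
\item if $g$ always normalises $A$, then $h(\alpha_ig\alpha_j^{-1}\mid g)\le c_A$;
\item if $g$ always lies in $A$, then $h(\alpha_ig\alpha_j^{-1})\le c_A$;
\item if $g$ always centralises $A$, then $\alpha_ig\alpha_i^{-1}\preceq g$.
\end{itemize}
\end{itemize}

These requirements are expressed by demands as follows. For each word $g$ that they mention, each of its prefixes, and each letter, add the free variables $g_{ij}=e_ige_j^{-1}$ of size $10$. Demand (F2), the triangles which express products, and $(g^{-1})_{ij}\sim g_{ji}$. Demand also that $g_{ij}$ be a function of $e_i$, $e_j$ and the sources outside the frame. An equation $g=g'$ becomes $g_{ij}\sim g'_{ij}$. An inequality $h(U\mid U')\le c$ becomes the demand that $U$ be a function of $U'$, the frame, and (if $c>0$) a new free variable of size $c$.

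In the concrete realisation, all these demands hold once $O(1)$ bits concerning the coordinate $0$ are revealed. This proves (B0).

A solution of $\sS$ is a framed space. For $O$ we take the generators, the set $\cU$ and the further variables in (B3). We consider all the spaces obtained from solutions by repeatedly taking amalgams and closing under products, as in Lemma \ref{lem:group}. The base of an amalgam always contains the frame, the references, and $1,\sigma,\delta,z(1),s_1$.

In such a space, let $\cG$ be the group generated by all the copies of the basic elements. Every copy satisfies (R1)--(R3). By (I2), $\cG\cup O$ is independent of the references. To prove a statement about given variables, we may amalgamate once more, and so assume that there is a copy of the basic elements independent of those variables. We call such a copy \BF{fresh}.

Fix one of the six groups $A$, with references $\alpha_i$, and let $c=c_A$. Let $\cG_A=\langle\cG,\gamma_0,\gamma_1,\gamma_2\rangle$ if $A\in\{M,Z\}$, and $\cG_A=\cG$ otherwise. For finite $S\subseteq\cG_A$, define
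\begin{gather*}
A[S]=\{g\in\cG_A: h(\alpha_ig\alpha_j^{-1}\mid S)\le c\text{ for all }i\ne j\},\qquad A^0=A[\emptyset],\\
N(A)=\bigcup_SA[S],\qquad C(A)=\{g\in N(A):\alpha_ig\alpha_i^{-1}\preceq g\text{ for all }i\}.
\end{gather*}
We always have $h(\alpha_ig\alpha_j^{-1}\mid\cG_A,\alpha_i)=c$. So $g\in A[S]$ means that each $\alpha_ig\alpha_j^{-1}$ is independent of $(\cG_A,\alpha_i)$ given $S$. By (R3), we have $\sigma,\delta\in A^0$ for all $A$. We also have $\cG\subseteq\Gamma^0$, $\cG_M=N(M)$ and $\cG_Z=N(Z)$, once part (a) of the next lemma is proved.

\begin{lemma}\label{lem:subgroups}
\begin{enumerate}
\item[(a)] Each $A[S]$ is a group, and the elements of $A^0$ have entropy at most $c$.
\item[(b)] If $g\in N(A)$, then $g\in A[g]$. If $S$ and $S'$ are independent, then $A[S]\cap A[S']\subseteq A^0$.
\item[(c)] $C(A)$ is a normal subgroup of $N(A)$. If $g\in C(A)$ and $u\in A[S]$, then $ugu^{-1}\preceq(g,S)$.
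\item[(d)] For $A\in\{M,\Delta\}$, the commutator of two elements of $\cG\cap A^0\cap C(A)$ is a constant.
\item[(e)] For $A\in\{M,Z\}$, let $\cT_A$ be the normal closure in $\cG$ of all the copies of basic elements lying in $A$. Then $\cT_A\subseteq A^0\cap C(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is Ruzsa's triangle argument. For $f,g\in A[S]$, let $p=\alpha_if\alpha_j^{-1}$ and $p'=\alpha_jg\alpha_l^{-1}$. Then $h(p,p'\mid S)\le2c$. The product $pp'$ is a function of $(\cG_A,\alpha_i,\alpha_l)$, and given these $p$ determines $\alpha_j$. So $h(pp'\mid S)\le2c-c$. Closure under inverses is clear. Finally, $h(g)=h(\alpha_ig\alpha_j^{-1}\mid\alpha_i,\alpha_j)$.

(b) Let $W=\alpha_ig\alpha_j^{-1}$. The first statement follows from $h(W\mid g)=h(W\mid\cG_A)$. For the second, $I(W;S)\le I(S;S')+I(W;S\mid S')=0$, and so $h(W)=h(W\mid S)\le c$.

(c) By (I1), if $\alpha_ig\alpha_i^{-1}$ is a function of $\cG_A$, then it is a function of $g$. Hence $C(A)$ is a group. Now $W=\alpha_iugu^{-1}\alpha_i^{-1}$ is a function of $(\alpha_iu\alpha_j^{-1},g)$ and also of $(\cG_A,\alpha_i)$. By (I1), $W\preceq(g,S)$. So $ugu^{-1}\in C(A)$ and $ugu^{-1}\preceq(g,S,\alpha_i)$, and $\alpha_i$ can be dropped by independence.

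(d) By (c), $[u,g]=ugu^{-1}g^{-1}$ is a function of $u$ and also of $g$. So it is a constant if $u$ and $g$ are independent. In general, take a fresh $\lambda=\lambda_A$. By (a), $h(\lambda u)\le c=h(\lambda)$, so $\lambda u$ is independent of $g$. Thus $[\lambda u,g]$ and $[\lambda,g]$ are constants. From $[\lambda u,g]=\lambda[u,g]\lambda^{-1}[\lambda,g]$ we get $[u,g]\preceq\lambda$. As $\lambda$ is independent of $(u,g)$, the commutator is a constant.

(e) The inclusion in $C(A)$ follows from (c). Let $\mathcal K$ be the group of all $p\in\cG$ such that $\gamma_ip\gamma_i^{-1}\in A^0$ for all $i$. It contains the basic elements in question. Take $p\in\mathcal K$ and $u\in\cG$, and put $u'=\gamma_iu\gamma_j^{-1}$. By (a) and (b),
$$
W=\gamma_iupu^{-1}\gamma_i^{-1}=u'(\gamma_jp\gamma_j^{-1})u'^{-1}\in A[u']\cap A[W].
$$
Since $u\in\Gamma^0$, the element $u'$ is independent of $(\cG,\gamma_i)$, and hence of $W$. So $W\in A^0$, and $\mathcal K$ is normal in $\cG$. Finally, each $p\in\mathcal K$ lies in $A[\gamma_0]\cap A[p]\subseteq A^0$.
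\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boolean}]
By Lemma \ref{lem:subgroups}(d) and (e), the commutator subgroup of $\cT_M$ consists of constants. Let $p\in\cT_M$ and take a fresh $\lambda=\lambda_M$. Then $p\lambda$ is independent of $p$, and $p^2$ agrees with $(p\lambda)^2$ modulo commutators. So squares are constants too.

Let $\cV$ be the quotient of $\cT_M$ by the subgroup generated by its squares. It is an $\F_2$-vector space, written additively, on which $\cG$ acts by conjugation. Since we have only factored out constants, its elements are well-defined variables up to equivalence. Let $\cV_Z$ be the image of $\cT_Z$ in $\cV$. Its elements have entropy at most $2$. Write $p\approx p'$ if $p+p'$ is a constant.

Let $\cD$ be the group generated by the conjugates under $\langle\sigma,\delta\rangle$ of all the copies of the $s_u$. The requirements only mention finitely many of these conjugates. The next claim shows that nevertheless they all commute, up to constants. It adapts the classical proof that the centroid of a bilinear map is commutative.

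\begin{claim}\label{claim:commute}
For $s,s'\in\cD$, the element $[s,s']$ is a constant, and $[s,s']p\approx p$ for all $p\in\cV_Z$.
\end{claim}

\begin{proof}
Lemma \ref{lem:subgroups}(c) has the following consequence, which we use repeatedly: a constant in $C(A)$ has constant commutator with every element of $A^0$.

By (R3), $\cD\subseteq\Delta^0\cap C(\Delta)\cap C(Y)\cap N(X)$. In a word for $s'$, replace each $s_u$ by the corresponding $d_u$. We obtain $d\in\Delta^0\cap C(\Delta)\cap C(X)\cap N(Y)$ with $d\equiv s'$ modulo $C(Z)$. By Lemma \ref{lem:subgroups}(d), both $[s,s']$ and $r=[s,d]$ are constants. They differ by a constant in $C(Z)$, so it suffices to prove that $rp\approx p$. Note that $r\in C(X)\cap C(Y)$.

Use a copy of $\cU$ independent of $p$. For $f,g\in\cU$, the elements $k_g=(r+1)x(g)$ and $\kappa_f=[r,y(f)]$ are constants. Also $\kappa_f\in C(Z)$, because $y(f)\in C(Z)$. Put $\beta(f,g)=(\kappa_f+1)x(g)$. This is a function of $g$, and it is additive in $g$. Since $z(fg)=(y(f)+1)x(g)$, we have
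$$
rz(fg)=(\kappa_fy(f)+1)(x(g)+k_g)=\kappa_fz(fg)+\beta(f,g)+(\kappa_fy(f)+1)k_g.
$$
As $\kappa_fz(fg)\approx z(fg)$, this gives
\begin{equation}\label{eq:beta}
(r+1)z(fg)+\beta(f,g)\preceq f.
\end{equation}

By (R1), linearly independent members of $\cU$ are independent. If $f\ne g$, then $(r+1)z(fg)+\beta(f,g)+\beta(g,f)$ is a function of $f$, and by symmetry also of $g$. So
$$
(r+1)z(fg)\approx\beta(f,g)+\beta(g,f).
$$
Next, add up \eqref{eq:beta} for $f$, $f'$ and $f+f'$. This shows that $\beta(f,g)+\beta(f',g)+\beta(f+f',g)$ is a function of $(f,f')$. It is also a function of $g$, so it is a constant when $g\notin\langle f,f'\rangle$. By additivity in $g$, it is a constant for all $g$. Therefore, with $f=f_1$ and $g=f_2$,
\begin{align*}
(r+1)z(f^2)&=(r+1)z(fg)+(r+1)z(f(f+g))\\
&\approx\beta(f,g)+\beta(g,f)+\beta(f,f+g)+\beta(f+g,f)\approx0.
\end{align*}
Now $z(f^2)$ has entropy $2$ and is independent of $p$, so $p+z(f^2)$ is independent of $p$. The element $(r+1)p\approx(r+1)(p+z(f^2))$ is a function of each of these two variables. Hence it is a constant.
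\end{proof}

By the claim, the span $\mathcal I$ of the elements $(g+1)p$, for $g\in[\cD,\cD]$ and $p\in\cV_Z$, consists of constants. It is invariant under $\cD$, $\sigma$ and $\delta$, and $\cD$ acts commutatively on $\cV_Z/\mathcal I$. The $\cD$-submodule $\mathcal A$ generated by $z(1)$ is therefore a commutative ring with identity $z(1)$, and $\sigma,\delta$ are automorphisms of it. A term $t$ evaluates in $\mathcal A$ to the class of $\hat t$. So, by (R1) and (R2), the generators are equivalent to idempotents of $\mathcal A$ which satisfy the identities.

The subgroups used to define $\mathcal A$ were all specified by generators. Hence the inclusions of a space into an amalgam induce ring homomorphisms commuting with $\sigma$ and $\delta$. To make them agree on some elements of $\mathcal A$, we put representatives of those elements in the base. By (I2), the images remain independent when we stop conditioning on the references. This gives the property (B2) for $\mathcal A\cup O$.

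Clearly $p+p'\preceq(p,p')$ and $\sigma p\sim p\sim\delta p$. For the product, amalgamate two copies over $(p,p')$. The two images of $pp'$ are equal, and they are independent given $(p,p')$. Hence $pp'\preceq(p,p')$.

Let $\cB$ be the Boolean ring of idempotents of $\mathcal A$, and take the spaces $\cB\cup O$ as our Boolean spaces. It only remains to bound $h(u)$ for $u\in\cB$. The constant $\omega=s_1z(1)\in\mathcal A$ satisfies $\omega^2+\omega=1$. Let $u'$ be an independent copy of $u$, and put $p=u+\omega u'$. Then $p+p^2=u'$, so $2h(u)=h(p)\le2$.
\end{proof}

We record three facts about Boolean spaces. An amalgam now means an application of (B2). Call $\nu\in\cB^r$ \BF{generic} over $C$ if $h(\nu\mid C)=r$. By amalgamating, we can always assume that some copy of a seed is generic over the variables under discussion. For $E\in\cB$, put $\|E\|=h(\nu E\mid E)$, where $\nu\in\cB$ is generic over $E$.

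\begin{lemma}\label{lem:measure}
\begin{enumerate}
\item[(a)] The number $\|E\|$ does not depend on $\nu$, and $h(uE\mid E)\le\|E\|$ for all $u\in\cB$. The function $\|\cdot\|$ is a finitely additive probability measure, invariant under $\sigma$ and $\delta$.
\item[(b)] Let $\nu$ be generic over $C$, and let $E_1,\dots,E_r\preceq C$. If $W\preceq(C,\nu E_i)$ for all $i$, then $h(W\mid C)\le\|E_1\cdots E_r\|$.
\item[(c)] Let $U\in\cB$ be a constant. If $d_1,\dots,d_r\in U\cB$ and $h(d_1,\dots,d_r)=r\|U\|$, then $\|U\bar d_1\cdots\bar d_r\|\le1/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E_1,\dots,E_r\preceq C$ be a partition of $1$, and let $u_1,\dots,u_r\in\cB$. Amalgamate $r$ copies over $C$ and the $E_i$, and take $u_i$ from the $i$-th copy. Given $C$, the element $\sum u_iE_i$ determines all its summands. Hence $\sum_ih(u_iE_i\mid C)\le1$. If all the $u_i$ equal some $\nu$ generic over $C$, then the summands determine $\nu$. So equality holds, and the $\nu E_i$ are independent given $C$.

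For the partition $(E,\bar E)$, this gives $h(uE\mid E)\le1-h(\nu\bar E\mid E)=h(\nu E\mid E)$. Hence $\|E\|$ is well defined. Additivity follows by using partitions into three parts, and invariance holds because $\sigma\nu$ and $\delta\nu$ are generic.

(b) By the independence just proved, $\nu E$ and $\nu E'$ are independent given $(C,\nu EE')$. So (I1) gives $W\preceq(C,\nu E_1\cdots E_r)$.

(c) Let $E=U\bar d_1\cdots\bar d_r$. Then $d_i=d_i(U+E)$, so
$$
r\|U\|\le h(E)+\sum_ih(d_i\mid E)\le1+r(\|U\|-\|E\|).\qedhere
$$
\end{proof}

\subsection{The digraphs $D_n$}

We now choose a presentation. Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$, and let the generator $P$ be the indicator of the even coordinates. Define ring homomorphisms
$$
Tu=P\,\delta u+\bar P\,\sigma\delta u,\qquad\Lambda u=\bar P\,\delta u+P\,\sigma\delta u,\qquad\phi_t=\Lambda T^t.
$$
In the realisation, $(Tu)(i)=u(\lfloor i/2\rfloor)$ and $(\phi_tu)(i)=u(\lfloor(N+i)/2^{t+1}\rfloor)$. Thus the coordinates form a binary tree, and $\phi_t$ spreads its $t$-th level, counted from the leaves, over all the coordinates.

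The seeds are $J^1,J^2$, a \BF{message} $w\in\cB^{16}$, and a tuple $\theta$ of \BF{keys}. The keys are $\xi^j_t,\eta^j_t\in\cB$ and $\mu^j_t\in\cB^2$, for $j\in\{1,2\}$ and $t$ modulo $4$. We also take generators $K^1,K^2$, and a generator $G_m$ for each of the $256$ squarefree monomials $m$ in $J^j,K^j,T^2J^j,T^2K^j$ ($j=1,2$). The identities are
\begin{equation}\label{eq:identities}
\sigma P=\bar P,\qquad K^j=P\,TJ^j+\bar P\,TK^j,\qquad G_m=m+T^4G_m.
\end{equation}
In the realisation, $K^j$ and $G_m$ vanish at $0$ and are defined at $i\ge1$ by these recursions.

For $t\ge0$, define $a^*_t=(a^{*1}_t,a^{*2}_t)\in\cB^4$ by
\begin{equation}\label{eq:a}
a^{*j}_t=\mu^j_t+\phi_t(J^j)\,(\xi^j_t,\bar\xi^j_t)+\big(\eta^j_t\,\phi_t(J^j)+\phi_t(K^j)\big)\,(\bar\xi^j_t,\xi^j_t).
\end{equation}
Since $\phi_t$ is a homomorphism, the $16$ products of an entry of $a^*_t$ with an entry of $a^*_{t+2}$ can be expanded as
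$$
a^*_t\otimes a^*_{t+2}=\sum_mc_{m,t}\,\phi_t(m).
$$
Here $c_{m,t}\in\cB^{16}$ is a polynomial in the keys which depends only on $m$ and on $t$ modulo $4$. Put
$$
b^*_t=w+g_t,\qquad g_t=\sum_m\big(c_{m,t}\,\phi_t(G_m)+c_{m,t+2}\,\phi_{t+2}(G_m)\big).
$$
The last identity in \eqref{eq:identities} gives
\begin{equation}\label{eq:b}
b^*_{t+2}=b^*_t+a^*_t\otimes a^*_{t+2}.
\end{equation}
We complete the presentation with generators for the entries of $a_0,a_1,b_0,b_1$, and with the identities $a_t=a^*_t$ and $b_t=b^*_t$ for $t=0,1$.

Let $\sS$ be the system given by Theorem \ref{th:boolean}. For $n\ge2$, form $\sS_n$ by adding, for $2\le t\le n+1$,
\begin{itemize}
\item a relay $a_t$ of size $4$, with parents $a_{t-1}$ and $\theta$;
\item a relay $b_t$ of size $16$, with parents $b_{t-2}$, $a_{t-2}$ and $a_t$.
\end{itemize}
Add also the demands $w\preceq(b_n,\theta)$ and $w\preceq(b_{n+1},\theta)$. Let $D_n$ be the digraph associated with $\sS_n$ by Lemma \ref{lem:digraph}. It has $20n+O(1)$ vertices, and the integer $k$ does not depend on $n$.

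\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with the lower bound.

\begin{claim}\label{claim:model}
The system $\sS_n$ has a model with loss $2^{1-n}$.
\end{claim}

\begin{proof}
Extend the model of $\sS$ by $a_t=a^*_t$ and $b_t=b^*_t$. From $a_t$ and $\theta$ one recovers $\phi_t(K^j)$, by \eqref{eq:a}. We have $K^j(2i)=J^j(i)$ and $K^j(2i+1)=K^j(i)$ for $i\geq1$. So this gives $J^j$ and $K^j$ on all but at most two of the coordinates read by $\phi_{t+1}$. Hence $a_{t+1}$ is determined by $a_t$, $\theta$ and $O(1)$ further bits. For large $N$ the maps $\phi_t$ in use never read the coordinate $0$, so \eqref{eq:b} holds exactly.

Finally, $g_n$ and $g_{n+1}$ depend only on $\theta$ and on the coordinates $i\le N/2^n$ of $J^1$ and $J^2$. Revealing these $2^{1-n}N+O(1)$ bits makes the two new demands hold.
\end{proof}

Thus $H(D_n)\ge k-2^{1-n}>k-1$, and hence $\tau(D_n)=k$. Suppose for a contradiction that $H(D_n)=k$. Then $\sS_n$ has a solution. By (B3), we may work in a Boolean space which contains the relays and in which \eqref{eq:identities} and \eqref{eq:b} hold. The constant $P$ will belong to the base of every amalgam.

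Put $Q_0=1$ and $Q_{t+1}=\delta^{-1}(PQ_t)$. These constants form a decreasing sequence. They are $\sigma$-invariant, because $\sigma\delta^{-1}=\delta^{-1}\sigma^2$ and $\sigma^2P=P$. It follows that $TQ_{t+1}=Q_t$ and $\Lambda Q_1=0$. Also $\sigma(PQ_t)=\bar PQ_t$, so $\|Q_{t+1}\|=\|Q_t\|/2$. We conclude that
\begin{equation}\label{eq:levels}
\phi_t(Q_t)=1,\qquad\phi_t(Q_{t+1})=0,\qquad\|Q_t\|=2^{-t},\qquad\|\phi_t(E)\|\le2^{t+1}\|E\|,
\end{equation}
where the last inequality comes directly from the definitions of $T$ and $\Lambda$. In particular, $\phi_t(u)=\phi_t(uQ_t)$ has entropy at most $2^{-t}$ for every $u\in\cB$.

Let $\Theta_t=(\theta,J^1Q_t,J^2Q_t)$, so that $\Theta_{t+1}\preceq\Theta_t$ and $\phi_t(J^j)\preceq\Theta_t$. Iterating \eqref{eq:identities} gives $h(\phi_tK^j\mid\Theta_{t+1})\le h(\phi_sK^j)\le 2^{-s}$ for all $s>t$. So $\phi_t(K^j)\preceq\Theta_{t+1}$. Then $\phi_t(m)\preceq\Theta_t$, and the same iteration gives $\phi_t(G_m)\preceq\Theta_t$. Hence
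\begin{equation}\label{eq:live}
\phi_t(K^j)\preceq\Theta_{t+1},\qquad a^*_t\preceq\Theta_t,\qquad g_t\preceq\Theta_t.
\end{equation}

The next claim says that each step of the process is forced. Its proof shows that certain strongly correlated variables have no common part in the sense of G\'acs and K\"orner \cite{GK73}.

\begin{claim}\label{claim:lock}
Let $t\ge0$, and let $y,b$ be tuples of variables such that
$$
h(y)\le4,\quad h(b)\le16,\quad y\preceq\Theta_{t+1},\quad b\preceq(b^*_t,a^*_t,y),\quad w\preceq(b,\Theta_{t+1}).
$$
Then $h(y)=4$, $y\preceq a^*_{t+2}$ and $b\preceq(b^*_{t+2},a^*_{t+2})$.
\end{claim}

\begin{proof}
Write $a=(a^1,a^2)=a^*_t$, $y^*=a^*_{t+2}$, $c=(b^*_{t+2},y^*)$, $\Theta=\Theta_{t+1}$ and $Q=Q_{t+1}$. We omit the subscript $t$ on the keys. The tuple
\begin{equation}\label{eq:generic}
(c,a,\xi^1,\eta^1,\xi^2,\eta^2)
\end{equation}
is generic, because together with the remaining seeds it determines $w$, $\mu_t$ and $\mu_{t+2}$.

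Let $\Pi=(\theta,J^1,J^2)$. As $h(w\mid\Pi)=16$ and $w\preceq(b,\Theta)$, the tuple $b$ has entropy $16$, is independent of $\Pi$, and satisfies $b\preceq(w,\Theta)$. In particular $h(b\mid a,y)=16$, whence
\begin{equation}\label{eq:invert}
b^*_t\preceq(b,a,y).
\end{equation}

Fix $j\in\{1,2\}$, and write $J,\xi,\eta$ for $J^j,\xi^j,\eta^j$. Amalgamate copies $0,\dots,r$ of the space over $X=(\Theta,w,J^{3-j})$. Put in the base also $y$, $b$, $c$, $a^{3-j}$ and $\phi_t(K^j)$, all of which are functions of $X$ by \eqref{eq:live}. We identify the original space with the copy $0$.

Let $J_i$ be the $i$-th copy of $J$, and put $d_i=J+J_i\in\bar Q\cB$. Since $h(J\mid X)=\|\bar Q\|$, the tuple $d=(d_1,\dots,d_r)$ has entropy $r\|\bar Q\|$ given $(X,J)$. This is the largest entropy it can have, so $d$ is independent of $(X,J)$. Put $v_i=\phi_t(d_i)$ and $E=\bar v_1\cdots\bar v_r$. By \eqref{eq:levels} and Lemma \ref{lem:measure}(c),
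\begin{equation}\label{eq:cover}
\|E\|=\|\phi_t(\bar Q\,\bar d_1\cdots\bar d_r)\|\le2^{t+1}/r.
\end{equation}
Write $a^j=(a',a'')$, $\pi=\xi a'+\bar\xi a''$ and $\rho=\bar\xi a'+\xi a''$. Given $\xi$, the pair $(\pi,\rho)$ is equivalent to $a^j$. By \eqref{eq:a}, passing from the copy $0$ to the copy $i$ replaces $(\pi,\rho)$ by $(\pi+v_i,\rho+\eta v_i)$.

\emph{Step 1: $h(y)=4$ and $y\preceq(y^*,a)$.}
Let $a_{(i)}$ be the $i$-th copy of $a$. By \eqref{eq:b}, the copies $0$ and $i$ of $b^*_t$ differ by $(a+a_{(i)})\otimes y^*$. By \eqref{eq:invert}, this difference is a function of $(b,y,a,\xi,\eta,d)$. Taking the $\pi$-component in the first factor shows that $v_iy^*$ is a function of the same tuple. Hence so is $\bar Ey^*$. Lemma \ref{lem:measure}(a), and the independence properties of $b$ and $d$, give
$$
h(y^*\mid y,a,\xi,\eta)=h(y^*\mid b,y,a,\xi,\eta,d)\le4\|E\|.
$$
Letting $r\to\infty$ in \eqref{eq:cover}, we get $y^*\preceq(y,a,\xi,\eta)$. But $h(y^*\mid a,\xi,\eta)=4\ge h(y)$. So $h(y)=4$ and $y\preceq(y^*,a,\xi,\eta)$. This holds for both $j=1$ and $j=2$. By (I1) and the genericity of \eqref{eq:generic}, we obtain $y\preceq(y^*,a)$.

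\emph{Step 2: $W=(y,b)$ is a function of $c$.}
By Step 1 and \eqref{eq:b}, $W\preceq(c,a)$. Put $c'=(c,a^{3-j})$ and $C=(c',\xi,\pi,d)$. The pair $(\rho,\eta)$ is generic over $C$. Since $W$ lies in the base of the amalgam, the copies $0$ and $i$ give
$$
W\preceq(C,\rho)\qquad\text{and}\qquad W\preceq(C,\rho+\eta v_i)\preceq(C,\rho\bar v_i,\rho+\eta).
$$
As $\rho+\eta$ is independent of $(C,\rho)$, we deduce that $W\preceq(C,\rho\bar v_i)$ for every $i$. By Lemma \ref{lem:measure}(b), $h(W\mid c',\xi,\pi)=h(W\mid C)\le\|E\|$. Letting $r\to\infty$ gives $W\preceq(c',\xi,\pi)$.

Now amalgamate $r$ copies of the original space over $(c,a,W)$. The copies $\xi_1,\dots,\xi_r$ of $\xi$ form a generic tuple over this base. So $a'$ is generic over $C'=(c',a'',\xi_1,\dots,\xi_r)$, and $W\preceq(C',a'\xi_i)$ for each $i$. By Lemma \ref{lem:measure}(b) and (c),
$$
h(W\mid c',a'')=h(W\mid C')\le\|\xi_1\cdots\xi_r\|\le1/r.
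$$
Thus $W\preceq(c',a'')$, and symmetrically $W\preceq(c',a')$. By (I1), $W\preceq(c,a^{3-j})$. This holds for both values of $j$, so (I1) gives $W\preceq c$.

In particular $b\preceq(b^*_{t+2},y^*)$. Finally, $b^*_{t+2}$ is independent of $\Pi$, while $(y,y^*)\preceq\Pi$. So $y\preceq y^*$.
\end{proof}

We now prove by induction on $t\le n+1$ that
$$
a_t\preceq a^*_t\qquad\text{and}\qquad b_t\preceq(b^*_t,a^*_t).
$$
This holds for $t=0,1$. Suppose that it holds for $t$ and $t+1$, where $t+2\le n+1$. By \eqref{eq:live}, $a_{t+1}\preceq\Theta_{t+1}$, and therefore $a_s\preceq\Theta_{t+1}$ for all $s\ge t+1$. So $b_{t+4},b_{t+6},\dots$ are functions of $(b_{t+2},\Theta_{t+1})$. One of the two final demands then gives $w\preceq(b_{t+2},\Theta_{t+1})$. Claim \ref{claim:lock}, with $y=a_{t+2}$ and $b=b_{t+2}$, completes the induction.

We thus have $b_n\preceq(b^*_n,a^*_n)$ and $w\preceq(b_n,\theta)$. So Claim \ref{claim:lock} applies with $t=n$, $b=b_n$ and $y$ the empty tuple. It yields $h(y)=4$, which is absurd. Hence $H(D_n)<k$.
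\end{proof}

We have not tried to minimise $k$, and we do not know the least bound below which $\cH'$ is infinite. The codes in Claim \ref{claim:model} multiply source symbols, and the accumulation that we obtain is from below. The following two questions are therefore not settled by our argument.

\begin{question}
Fix a finite field and allow only vector linear update functions over it. Does the resulting entropy of digraphs take finitely many values below each integer?
\end{question}

\begin{question}
Does $\cH'$ contain an infinite strictly decreasing sequence?
\end{question}

\end{document}
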